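\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\KL}{\mathbb{KL}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Annealed gradient descent trains wide OT-Flow networks to the optimal transport between smooth positive densities on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
OT-Flow is a continuous normalizing flow whose loss adds the kinetic energy, with weight $1/\alpha$, to the negative log-likelihood. Its convergence theory concerns exact minimizers, although the loss is not convex. In this work, we prove that the training itself converges to the optimal transport, provided $\alpha$ is increased slowly from zero. The data and reference densities are arbitrary smooth positive densities on the flat torus and need not be close to each other. The velocity is a two-layer $\tanh$ network of width at least $N^2$, with zero initial output weights and Student-distributed inner weights, and its flow is integrated exactly. Both layers are trained on $N$ samples by gradient descent or mini-batch stochastic gradient descent, with small steps and early stopping. With high probability, the iterates follow the global minimizers all the way from the zero field to the Benamou--Brenier velocity. For every $\varepsilon>0$, suitable data-independent schedules give a KL error $N^{-1+\varepsilon}$ for the generated density, or a squared error $N^{-2/3+\varepsilon}$ for the optimal velocity and map. A fixed linear combination of finitely many trained networks attains $N^{-1+\varepsilon}$ for all of these errors at once.
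\end{abstract}

\noindent{\small\textbf{\textit{Mathematics Subject Classification:}} 49Q22; 68T07; 90C26}

\section{Introduction}\label{sec:intro}

Flow-based generative models produce samples by moving particles along a learned velocity field \cite{chen,grathwohl}. Their mathematical theory mostly describes the minimizer of a loss function. What one obtains in practice is the output of a gradient method applied to a non-convex loss, and the two may be unrelated. In this paper we connect them for OT-Flow, in a smooth and periodic setting.

Let $\rho_0$ be the data density and $\rho_1$ a known reference density. A continuous normalizing flow (CNF) with velocity $v$ solves
\begin{equation}\label{eq:ode}
\partial_t z_v=v(z_v,t),\qquad \partial_t\ell_v=(\nabla\cdot v)(z_v,t),\qquad z_v(x,0)=x,\quad \ell_v(x,0)=0
\end{equation}
for $t\in[0,1]$. We write $\rho_v(\cdot,t)$ for the image of $\rho_0$ under $z_v(\cdot,t)$, and $\mu_v=\rho_v(\cdot,1)$. Running the flow backward from $\rho_1$ generates samples with density
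\[
p_v(x)=\rho_1(z_v(x,1))\,e^{\ell_v(x,1)} .
\]
Maximum likelihood training minimizes $\KL[\rho_0\|p_v]=\KL[\mu_v\|\rho_1]$, which does not determine $v$.

Optimal transport (OT) singles out one field. By the Benamou--Brenier formula \cite{bb}, the field $v^*$ that carries $\rho_0$ to $\rho_1$ with least kinetic energy moves each point $x$ along a straight line to its image $T(x)$ under the optimal map. This motivates the cost introduced by Finlay et al.\ \cite{finlay} and used in the OT-Flow of Onken et al.\ \cite{onken},
\begin{equation}\label{eq:J}
J_\alpha(v)=\KL[\mu_v\|\rho_1]+\frac1\alpha\int_0^1\!\!\int |v|^2\rho_v\,dx\,dt .
\end{equation}
As in \cite{jingli}, we leave out the further regularizers of these two papers. Jing and Li \cite{jingli} studied the $\Gamma$-convergence of this problem to the OT problem as $\alpha\to\infty$, and the convergence of empirical minimizers over a fixed clipped network as the sample size $N\to\infty$. They set the training error aside, and suggested that well-chosen optimizers and hyperparameters should reach the OT solution when $\alpha$, $N$ and the network all grow.

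The obstacle is that $J_\alpha$ is convex in density and momentum, but not in the variable $v$ that is trained. On the torus, its restriction to constant fields is already a periodic function plus $|v|^2/\alpha$. Making the network so wide that it is almost linear in its weights \cite{jacot,lazy} does not remove this non-convexity, which comes from the ODE.

Earlier results avoid this difficulty in different ways. The statistical theory of CNFs in \cite{mrwz} concerns exact maximizers of the likelihood, and \cite{mrz} gives approximation bounds for a related regularized loss. The analysis of multi-block flows in \cite{cheng} assumes that each block has been trained accurately. Barboni, Peyr\'e and Vialard \cite{bpv1,bpv2} prove convergence of gradient methods for neural ODEs in supervised learning with finitely many data. They use a local Polyak--\L ojasiewicz inequality, which needs the initial loss to be small compared with the conditioning of a kernel matrix. Dumont, Lacombe and Vialard \cite{dlv} prove convergence to the optimal map for a gradient flow constrained to gradients of convex functions, a constraint that OT-Flow does not have. Minimax rates for optimal maps are known for estimators of other types \cite{hr,manole}. We know of no earlier proof that gradient descent on the OT-Flow loss finds the optimal transport.

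Our analysis has two parts. Throughout, $\rho_0$ and $\rho_1$ are smooth positive densities on the flat torus, in any dimension, and \eqref{eq:ode} is solved exactly. In the first part, we show that the minimizers of $J_\alpha$, $0<\alpha<\infty$, form a path of finite length in every $C^j$ norm, from the zero field to $v^*$. We also show that the loss is star-convex about each point of this path, up to an error of \emph{fourth} order whose constant does not depend on $\alpha$. Thus $\alpha$ can serve as a continuation parameter. The path starts exactly where a network with zero output weights is initialized.

In the second part, we train a two-layer $\tanh$ network of width at least $N^2$, with zero initial output weights and Student-distributed inner weights, on $N$ fixed samples. We use full-batch or mini-batch gradient descent with small steps, raise $\alpha$ from zero like a power $\beta<1/2$ of the training time, and stop early. No clipping or weight decay is used. Theorem \ref{thm:main} shows that, with high probability, every iterate is a nearly global minimizer for the current $\alpha$. This gives the joint limit in $\alpha$, $N$, width and training time. For every $\varepsilon>0$, suitable schedules give a KL error $N^{-1+\varepsilon}$, or a squared transport error $N^{-2/3+\varepsilon}$. Extrapolation in $1/\alpha$ makes both errors $N^{-1+\varepsilon}$ (Corollary \ref{cor:rates}). The schedules do not depend on the densities. The constants, and the sample size from which the bounds hold, do depend on the densities and on the dimension.

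Several ingredients are borrowed. Following minimizers from an easy problem to a hard one is the principle of numerical continuation and graduated optimization \cite{allgower,hazan}. Controlling the distance to a solution by a one-point inequality, and stopping at the noise level, comes from the nonlinear Landweber iteration \cite{hns}. Lemma \ref{lem:identity} is a pathwise form of the verification argument of optimal control and mean field games \cite{ll}. The network estimates are of the type used for lazy training \cite{lazy}, combined with a ridgelet representation \cite{sonoda}. Extrapolation in a regularization parameter appears in \cite{bach,chizat}.

Section \ref{sec:setup} fixes notation and collects basic estimates. Section \ref{sec:path} studies the path of minimizers and the loss near it. Section \ref{sec:train} proves the convergence of training, and Section \ref{sec:dis} discusses its limitations. Two technical proofs are given in the appendices.

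\section{Setup and notations}\label{sec:setup}

Let $\T^d=\R^d/\mathbb Z^d$, and let $\rho_0,\rho_1\in C^\infty(\T^d)$ be positive probability densities. Velocity fields belong to $\mathcal X^j=C([0,1];C^j(\T^d;\R^d))$. We use the three norms
\[
\|v\|_j=\sup_t\|v(\cdot,t)\|_{C^j},\qquad
[v]_j=\Big(\int_0^1\|v(\cdot,t)\|_{C^j}^2\,dt\Big)^{1/2},\qquad
\|v\|=\|v\|_{L^2(\T^d\times[0,1])}.
\]
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,\rho_0,\rho_1$, on the orders of differentiation and the bound $M$ in the statement at hand, and, in Section \ref{sec:train}, on the exponent $\beta$. They never depend on $\alpha$.

To include $\alpha=0$ and $\alpha=\infty$, we put $\lambda=\alpha/(1+\alpha)\in[0,1]$ and define the loss of one sample by
\begin{equation}\label{eq:F}
F_{\lambda,v}(x)=-\lambda\log p_v(x)+(1-\lambda)\int_0^1|v(z_v(x,t),t)|^2\,dt .
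\end{equation}
The change of variables formula gives
\begin{equation}\label{eq:cov}
\frac{\rho_0(x)}{p_v(x)}=\frac{\mu_v}{\rho_1}(z_v(x,1)).
\end{equation}
Hence $\int F_{\lambda,v}\,\rho_0\,dx$ equals $\lambda J_\alpha(v)$ plus a constant independent of $v$.

We use the following form of Caffarelli's regularity theory \cite{caf1,caf2} on the torus \cite{cordero}; see also \cite{manole}.

\begin{lemma}\label{lem:caf}
Let $f,g$ be probability densities on $\T^d$ with $L$-Lipschitz logarithms. There is a unique periodic $\psi$ of mean zero such that $|x|^2/2+\psi$ is convex and $x+\nabla\psi$ pushes $f$ to $g$. This map is optimal for the squared distance. Moreover, $\|\psi\|_{C^{2,1/2}}\le K$ and $I+\nabla^2\psi\ge K^{-1}I$, where $K$ depends only on $d$ and $L$.
\end{lemma}

For $(f,g)=(\rho_0,\rho_1)$, the function $\psi$ is smooth by Schauder theory. The optimal map is $T=x+\nabla\psi$, and the optimal velocity is defined by $v^*(x+t\nabla\psi(x),t)=\nabla\psi(x)$. We measure the transport error of a field through its velocity, its forward map and its generator:
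\[
\Err(v)=\|v-v^*\|^2+\int\dist\big(z_v(\cdot,1),T\big)^2\rho_0\,dx+\int\dist\big(z_v(\cdot,1)^{-1},T^{-1}\big)^2\rho_1\,dx .
\]
The next lemma consists of standard ODE estimates and is proved in Appendix \ref{app:flow}.

\begin{lemma}\label{lem:flow}
Fix $j\ge0$ and $M>0$. Let $\Gamma(v)$ be $\rho_v(\cdot,t)$ or $F_{\lambda,v}$, with $t,\lambda\in[0,1]$. Then $\Gamma:\mathcal X^{j+3}\to C^j(\T^d)$ is Fr\'echet differentiable. If $\|v\|_{j+3},\|v'\|_{j+3}\le M$, then
\begin{gather*}
\|\Gamma(v)\|_{C^j}\le C,\qquad \|D\Gamma(v)w\|_{C^j}\le C[w]_{j+3},\\
\|D\Gamma(v)w-D\Gamma(v')w\|_{C^j}\le C[v-v']_{j+3}[w]_{j+3}.
\end{gather*}
Moreover, $\rho_v\ge c$ and $\Err(v)\le C\|v-v^*\|^2$.
\end{lemma}

All densities below are therefore bounded above and away from zero. For such densities, $\KL[f\|g]$, $\|f-g\|_{L^2}^2$ and $\|\log(f/g)\|_{L^2}^2$ are comparable, and we use this without further comment.

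Finally, let $k>d+3$ be an integer and $\delta=(d+3)/k$. Sobolev embedding and interpolation give $\|f\|_{C^3}\le C\|f\|_{H^{d+3}}\le C\|f\|_{L^2}^{1-\delta}\|f\|_{C^k}^{\delta}$. Using Jensen's inequality in time for the first bound, and $d\le\delta(k-3)$ for the second, we get
\begin{equation}\label{eq:interp}
[w]_3\le C\|w\|^{1-\delta}\|w\|_k^{\delta},\qquad
\|f\|_{H^d}\le C\|f\|_{L^2}^{1-\delta}\|f\|_{C^{k-3}}^{\delta}.
\end{equation}

\section{The path of minimizers from the zero field to optimal transport}\label{sec:path}

In this section, we solve the optimality conditions of \eqref{eq:J} for all $\lambda\in[0,1]$. We then verify that the solutions are the global minimizers and describe the loss around them.

\subsection{Regularity of the path}

\begin{proposition}\label{prop:path}
There are smooth functions $\Psi_\lambda$ on $\T^d\times[0,1]$, $\lambda\in[0,1]$, such that $u_\lambda:=\nabla\Psi_\lambda$ and $\nu_\lambda:=\mu_{u_\lambda}$ have the following properties.
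\begin{enumerate}[(i)]
\item $u_0=0$ and $u_1=v^*$.
\item For every $j$, the map $\lambda\mapsto u_\lambda\in C^j(\T^d\times[0,1];\R^d)$ is Lipschitz on $[0,1]$ and $C^\infty$ on $(0,1]$.
\item $\partial_t\Psi_\lambda+\frac12|\nabla\Psi_\lambda|^2=0$, and $\lambda\log(\nu_\lambda/\rho_1)+2(1-\lambda)\Psi_\lambda(\cdot,1)$ is constant on $\T^d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\kappa=2(1-\lambda)/\lambda=2/\alpha$ and
\[
\mathcal M(\psi)=\log\det(I+\nabla^2\psi)+\log\rho_1(x+\nabla\psi)-\log\rho_0 .
\]
We look for $\psi\in C^2(\T^d)$ of mean zero, with $I+\nabla^2\psi>0$, and a number $c_*$ such that
\begin{equation}\label{eq:MA}
\mathcal M(\psi)=\kappa\big(\psi+\tfrac12|\nabla\psi|^2\big)+c_* .
\end{equation}
For such $\psi$, the map $x+\nabla\psi$ is a diffeomorphism of $\T^d$. The image $\nu$ of $\rho_0$ under this map satisfies
\begin{equation}\label{eq:nu}
\log\frac{\nu}{\rho_1}(x+\nabla\psi)=-\kappa\big(\psi+\tfrac12|\nabla\psi|^2\big)-c_* .
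\end{equation}

\emph{Step 1: uniqueness.} If $\kappa=0$, then \eqref{eq:nu} forces $\nu=\rho_1$ and $c_*=0$, and Lemma \ref{lem:caf} applies. If $\kappa>0$, then $\varphi=\psi+c_*/\kappa$ solves \eqref{eq:MA} without the constant. Let $\varphi'$ be another such solution. At a maximum of $\varphi-\varphi'$, the gradients agree and $\mathcal M(\varphi)\le\mathcal M(\varphi')$, so $\varphi\le\varphi'$. By symmetry, $\varphi=\varphi'$.

\emph{Step 2: finite $\kappa$.} We use the continuity method and standard elliptic theory \cite{gt}. Every $C^{2,1/2}$ solution is smooth, and there is one for $\kappa=0$. At a solution, the linearization of \eqref{eq:MA} is
\[
(\chi,c')\mapsto (I+\nabla^2\psi)^{-1}:\nabla^2\chi+\big(\nabla\log\rho_1(x+\nabla\psi)-\kappa\nabla\psi\big)\cdot\nabla\chi-\kappa\chi-c'.
\]
It is Fredholm of index zero from $\{\chi\in C^{j+2,1/2}:\int\chi=0\}\times\R$ to $C^{j,1/2}$. Suppose that $(\chi,c')$ is in its kernel. Evaluating at the extrema of $\chi$ gives
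\[
\kappa\max\chi+c'\le0\le\kappa\min\chi+c'.
\]
If $\kappa>0$, then $\chi$ is constant. If $\kappa=0$, then $c'=0$, and $\chi$ is constant by the strong maximum principle. In both cases $(\chi,c')=0$. By the implicit function theorem, the set of $\kappa\ge0$ with a smooth solution is open.

To see that it is closed, differentiate \eqref{eq:nu} and cancel the matrix $I+\nabla^2\psi$. This gives
\[
\big(\nabla\log(\nu/\rho_1)\big)(x+\nabla\psi)=-\kappa\nabla\psi .
\]
Periodicity and $\partial_{ii}\psi>-1$ imply $|\nabla\psi|\le\sqrt d$. So $\log\nu$ is uniformly Lipschitz for bounded $\kappa$. Lemma \ref{lem:caf}, applied to $(\rho_0,\nu)$, bounds $\psi$ in $C^{2,1/2}$ and $I+\nabla^2\psi$ from below. Then \eqref{eq:MA} bounds $c_*$, and we can pass to the limit. Hence a smooth solution exists for all $\kappa\in[0,\infty)$. By uniqueness and the implicit function theorem, it is a $C^\infty$ function of $\kappa$ with values in every $C^j$.

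\emph{Step 3: the limit $\kappa\to\infty$.} Put $\tau=1/\kappa$ and $f_0=\log(\rho_1/\rho_0)$. The equation for $\varphi=\psi+\tau c_*$ reads
\begin{equation}\label{eq:fixed}
(I-\tau\Delta)\varphi=\mathcal N(\varphi):=\tau\big(\mathcal M(\varphi)-\Delta\varphi\big)-\tfrac12|\nabla\varphi|^2 .
\end{equation}
Fix an integer $j>d/2$, so that $H^j$ is an algebra. The norm $\|\chi\|_*=\|(I-\tau\Delta)\chi\|_{H^j}$ dominates $\|\chi\|_{H^j}$, $\sqrt\tau\|\nabla\chi\|_{H^j}$ and $\tau\|\nabla^2\chi\|_{H^j}$. For small $\tau$, every $\varphi$ in the ball $\|\varphi-\tau f_0\|_*\le\tau^{3/2}$ therefore satisfies
\[
\|\nabla\varphi\|_{H^j}\le C\tau,\qquad \|\nabla^2\varphi\|_{H^j}\le C\sqrt\tau .
\]
Since
\[
D\mathcal N(\varphi)\chi=\tau\big((I+\nabla^2\varphi)^{-1}-I\big):\nabla^2\chi+\big(\tau\nabla\log\rho_1(x+\nabla\varphi)-\nabla\varphi\big)\cdot\nabla\chi,
\]
we have $\|D\mathcal N(\varphi)\chi\|_{H^j}\le C\sqrt\tau\|\chi\|_*$ on this ball. At its center,
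\[
\|\mathcal N(\tau f_0)-(I-\tau\Delta)\tau f_0\|_{H^j}\le C\tau^2 .
\]
So $(I-\tau\Delta)^{-1}\mathcal N$ is a contraction of the ball for small $\tau$. By Step 1, its fixed point is the solution from Step 2. Differentiating \eqref{eq:fixed} in $\tau$ gives
\[
\big(I-\tau\Delta-D\mathcal N(\varphi)\big)\partial_\tau\varphi=\mathcal M(\varphi),
\]
and hence $\|\partial_\tau\varphi\|_{H^j}\le2\|\mathcal M(\varphi)\|_{H^j}\le C$ for small $\tau$.

\emph{Step 4: the velocity.} Write $\psi_\lambda$ for the solution and set $\psi_0=0$. Since $j$ was arbitrary, Steps 2 and 3 show that $\lambda\mapsto\psi_\lambda$ is Lipschitz on $[0,1]$ and smooth on $(0,1]$ in every $C^j$. By compactness, $I+t\nabla^2\psi_\lambda\ge cI$ for all $t,\lambda\in[0,1]$. Define
\[
\Psi_\lambda(x+t\nabla\psi_\lambda(x),t)=\psi_\lambda(x)+\tfrac t2|\nabla\psi_\lambda(x)|^2 .
\]
Differentiating in $x$ gives $u_\lambda(x+t\nabla\psi_\lambda,t)=\nabla\psi_\lambda$, so $z_{u_\lambda}(x,t)=x+t\nabla\psi_\lambda(x)$. Differentiating in $t$ gives the Hamilton--Jacobi equation. The terminal condition in (iii) is \eqref{eq:nu} for $\lambda>0$ and is trivial for $\lambda=0$. Part (i) holds by construction, and (ii) follows from the inverse function theorem and the chain rule.
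\end{proof}

By Lemma \ref{lem:flow}, the path $\lambda\mapsto\nu_\lambda$ is also Lipschitz in every $C^j$. It ends at $\nu_1=\rho_1$.

\subsection{The loss near the path}

\begin{lemma}\label{lem:identity}
For $v\in\mathcal X^3$ and $\lambda\in[0,1]$, the function $G_{\lambda,v}:=F_{\lambda,v}-F_{\lambda,u_\lambda}$ is given by
\begin{equation}\label{eq:G}
G_{\lambda,v}(x)=\lambda\log\frac{\mu_v}{\nu_\lambda}(z_v(x,1))+(1-\lambda)\int_0^1|v-u_\lambda|^2(z_v(x,t),t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Along a trajectory of $v$,
\[
2\frac{d}{dt}\Psi_\lambda(z_v,t)=-|u_\lambda|^2+2u_\lambda\cdot v=|v|^2-|v-u_\lambda|^2 .
\]
Insert this and \eqref{eq:cov} into \eqref{eq:F}. The difference between $F_{\lambda,v}(x)$ and the right side of \eqref{eq:G} is then
\[
\Big(\lambda\log\frac{\nu_\lambda}{\rho_1}+2(1-\lambda)\Psi_\lambda(\cdot,1)\Big)(z_v(x,1))-\lambda\log\rho_0(x)-2(1-\lambda)\Psi_\lambda(x,0).
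\]
By Proposition \ref{prop:path}(iii), it does not depend on $v$. Taking $v=u_\lambda$ identifies it as $F_{\lambda,u_\lambda}(x)$.
\end{proof}

Integrating \eqref{eq:G} against $\rho_0$, we obtain the excess loss
\begin{equation}\label{eq:E}
E_\lambda(v):=\int G_{\lambda,v}\,\rho_0\,dx=\lambda\,\KL[\mu_v\|\nu_\lambda]+(1-\lambda)\int_0^1\!\!\int|v-u_\lambda|^2\rho_v\,dx\,dt .
\end{equation}
For $0<\alpha<\infty$, the field $u_\lambda$ is thus the unique minimizer of $J_\alpha$ on $\mathcal X^3$, and $E_\lambda=\lambda(J_\alpha-\min J_\alpha)$. If $\|v\|_3\le M$, then \eqref{eq:G}, \eqref{eq:E} and the bounds on the densities give
\begin{equation}\label{eq:coercive}
\lambda\|\mu_v-\nu_\lambda\|_{L^2}^2+(1-\lambda)\|v-u_\lambda\|^2\le CE_\lambda(v),\qquad \|G_{\lambda,v}\|_{L^2}^2\le CE_\lambda(v).
\end{equation}

The next inequality replaces convexity. In directions that leave $\mu_v$ unchanged, the loss has curvature only of order $1-\lambda$. It is therefore important that the error is quartic and uniform in $\lambda$.

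\begin{proposition}\label{prop:star}
Let $\|v\|_3\le M$, $\lambda\in[0,1]$ and $w=v-u_\lambda$. Then
\[
DE_\lambda(v)w\ge E_\lambda(v)-C[w]_3^4 .
\]
\end{proposition}

\begin{proof}
We treat the two terms of \eqref{eq:E} separately. Write $\mu=\mu_v$ and $\nu=\nu_\lambda=\mu_{v-w}$. Let $\dot\rho$ and $\dot\mu$ be the derivatives of $\rho_v$ and $\mu_v$ in the direction $w$. By Lemma \ref{lem:flow}, $\dot\mu=\mu-\nu+r$ with $\|r\|_{C^0}\le C[w]_3^2$. Since $\int\dot\mu=0$, the derivative of the KL term is
\[
\int\dot\mu\log\frac\mu\nu=\KL[\mu\|\nu]+\KL[\nu\|\mu]+\int r\log\frac\mu\nu .
\]
The sum of the last two terms is at least
\[
c\|\mu-\nu\|_{L^2}^2-C\|\mu-\nu\|_{L^2}[w]_3^2\ge-C[w]_3^4 .
\]
The derivative of the kinetic term is
\[
2\iint|w|^2\rho_v+\iint|w|^2\dot\rho\ \ge\ \iint|w|^2\rho_v+\big(c-C[w]_3\big)\|w\|^2 .
\]
Here $c-C[w]_3\ge-C'[w]_3^2$ by Young's inequality, and $\|w\|\le C[w]_3$. Adding the two estimates with weights $\lambda$ and $1-\lambda$ proves the claim.
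\end{proof}

\section{Convergence of the training in the large data limit}\label{sec:train}

We now show that gradient descent on the Monte Carlo loss follows the path $u_\lambda$. The algorithm does not know this path, which enters only the analysis.

\subsection{Setup of the network and the algorithm}

Fix $\beta\in(0,1/2)$ and put
\[
\gamma=\tfrac23(1+\beta)\in(\tfrac23,1).
\]
Let $k$ be the least positive integer with $\delta:=(d+3)/k\le(1-\gamma)/4$. The number $\zeta=N^{2\delta-1}$ will be the common size of the statistical and approximation errors.

Let $\iota(x,t)=\big((\cos2\pi x_l,\sin2\pi x_l)_{l\le d},\,t,\,1\big)\in\R^{2d+2}$. The network is
\begin{equation}\label{eq:net}
v_\theta(x,t)=\frac1{\sqrt m}\sum_{i=1}^m a_i\tanh\big(\omega_i\cdot\iota(x,t)\big),\qquad \theta=(a_i,\omega_i)_{i\le m},
\end{equation}
with $a_i\in\R^d$ and $\omega_i\in\R^{2d+2}$. At the initial point $\theta_0$, all $a_i$ are zero. The $\omega_i$ are independent with the Student density $\pi(\omega)\propto\langle\omega\rangle^{-q}$, where $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $q=4k+2d+3$. Besides $v_{\theta_0}=0$ and smoothness in $\theta$, we only use the following properties of the network. They are proved in Appendix \ref{app:net}.

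\begin{lemma}\label{lem:net}
There are constants $R,M\ge1$ such that, if $m\ge N^2$, the following holds with probability at least $1-CN^{-\delta}$. Here $\theta,\theta'$ range over the ball $\Theta=\{|\theta-\theta_0|\le5R\}$, and $y$ is any parameter vector.
\begin{enumerate}[(i)]
\item $\|v_\theta\|_k\le M$ and $\|Dv_\theta\,y\|_3\le M|y|$.
\item $\|Dv_\theta\,y-Dv_{\theta'}\,y\|_3\le\zeta|\theta-\theta'||y|$.
\item There is an $R$-Lipschitz curve $\vartheta:[0,1]\to\Theta$ with $\vartheta(0)=\theta_0$ and $[v_{\vartheta(\lambda)}-u_\lambda]_3\le\zeta$ for all $\lambda$.
\end{enumerate}
\end{lemma}

Let $X_1,\dots,X_N$ be i.i.d.\ samples from $\rho_0$, independent of $\theta_0$, with empirical measure $\rho_N$. Choose a step size $\eta$, a warm-up time $S$ and a cap $\bar\alpha\in(0,\infty]$. The schedule is
\begin{equation}\label{eq:schedule}
\alpha_n=\min\big\{(1+n\eta/S)^\beta-1,\ \bar\alpha\big\},\qquad \lambda_n=\frac{\alpha_n}{1+\alpha_n},
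\end{equation}
and all the weights are updated by
\begin{equation}\label{eq:sgd}
\theta_{n+1}=\theta_n-\frac\eta B\sum_{i\in I_n}\nabla_\theta F_{\lambda_n,v_\theta}(X_i)\Big|_{\theta=\theta_n}.
\end{equation}
In the \emph{full-batch} case, $B=N$ and $I_n=\{1,\dots,N\}$. In the \emph{mini-batch} case, $I_n$ is a list of $B\ge1$ indices drawn uniformly with replacement, independently of everything else.

\subsection{The Monte Carlo approximation}

The next lemma transfers the results of Section \ref{sec:path} to the empirical loss. It also bounds the cost of increasing $\lambda$.

\begin{lemma}\label{lem:mc}
There are constants $c_0,C_1>0$ such that, with probability at least $1-CN^{-\delta}$, the shifted empirical excess
\[
\hE_\lambda(v)=\int G_{\lambda,v}\,d\rho_N+C_1\zeta
\]
satisfies the following for all $\lambda\in[0,1)$ and all $v$ with $\|v\|_k\le M$.
\begin{enumerate}[(i)]
\item $\frac12E_\lambda(v)+\zeta\le\hE_\lambda(v)\le2E_\lambda(v)+C\zeta$.
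\item If $\hE_\lambda(v)^{1-2\delta}\le c_0(1-\lambda)^2$, then $D\hE_\lambda(v)(v-u_\lambda)\ge\frac18\hE_\lambda(v)-C\zeta$.
\item If $0\le\Delta\le1-\lambda$, then $\hE_{\lambda+\Delta}(v)\le\hE_\lambda(v)+C\Delta\big(\hE_\lambda(v)^{1/2}+\Delta\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi=\|\rho_N-\rho_0\|_{H^{-d}}$. Each Fourier coefficient of $\rho_N-\rho_0$ is centered with variance at most $1/N$, so $\mathbb E\xi^2\le C/N$. By Markov's inequality, $\xi^2\le\zeta^{1+\delta}$ with probability at least $1-CN^{-\delta}$. We work on this event. For $\|f\|_{C^{k-3}}\le C$ and any $\epsilon>0$, \eqref{eq:interp} and Young's inequality give
\begin{equation}\label{eq:dev}
\Big|\int f\,d(\rho_N-\rho_0)\Big|\le C\xi\|f\|_{L^2}^{1-\delta}\le\epsilon\|f\|_{L^2}^2+C_\epsilon\zeta .
\end{equation}
Write $E=E_\lambda(v)$ and $w=v-u_\lambda$.

(i) By Lemma \ref{lem:flow}, we may take $f=G_{\lambda,v}$ in \eqref{eq:dev}. With \eqref{eq:coercive}, this gives $|\int G_{\lambda,v}\,d\rho_N-E|\le E/2+C\zeta$. Now choose $C_1$ large.

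(ii) Let $f$ be the derivative of $F_{\lambda,v}$ in the direction $w$. By Lemma \ref{lem:flow}, it is bounded in $C^{k-3}$, and $\|f-G_{\lambda,v}\|_{C^0}\le C[w]_3^2$. Hence $\|f\|_{L^2}^2\le CE+C[w]_3^4$. Proposition \ref{prop:star} and \eqref{eq:dev} yield
\[
D\hE_\lambda(v)w\ge\tfrac12E-C[w]_3^4-C\zeta .
\]
By \eqref{eq:interp}, \eqref{eq:coercive} and (i),
\[
[w]_3^4\le C\Big(\frac{E}{1-\lambda}\Big)^{2-2\delta}\le C\,\frac{\hE_\lambda(v)^{1-2\delta}}{(1-\lambda)^2}\,E\le Cc_0E .
\]
For small $c_0$ we get $D\hE_\lambda(v)w\ge E/4-C\zeta$, and (i) gives the claim.

(iii) Put $\lambda'=\lambda+\Delta$. By \eqref{eq:E} and the Lipschitz continuity of $u_\lambda$,
\[
E_{\lambda'}(v)-E\le\Delta\,\KL[\mu_v\|\nu_\lambda]+\lambda'\int\mu_v\log\frac{\nu_\lambda}{\nu_{\lambda'}}+C(1-\lambda)\Delta\big(\|w\|+\Delta\big).
\]
We have $\KL[\mu_v\|\nu_\lambda]\le C\sqrt E$. For $\lambda\ge1/2$, this follows from \eqref{eq:E} and $E\le C$. For $\lambda<1/2$, it follows from $\KL[\mu_v\|\nu_\lambda]\le C[w]_3^2\le C\|w\|$ and \eqref{eq:coercive}. Next, writing $\mu_v=\nu_\lambda+(\mu_v-\nu_\lambda)$ bounds the integral by $C\Delta^2+C\Delta\|\mu_v-\nu_\lambda\|_{L^2}$. Together with \eqref{eq:coercive} and $\lambda'=\lambda+\Delta$, these bounds give
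\[
E_{\lambda'}(v)-E\le C\Delta(\sqrt E+\Delta).
\]
Finally, $F_{\lambda,v}$ is affine in $\lambda$, so Lemma \ref{lem:flow} and Proposition \ref{prop:path}(ii) give $\|G_{\lambda',v}-G_{\lambda,v}\|_{H^d}\le C\Delta$. Replacing $\rho_0$ by $\rho_N$ thus costs at most $C\xi\Delta\le C\sqrt\zeta\,\Delta$. By (i), both $\sqrt E$ and $\sqrt\zeta$ are at most $C\hE_\lambda(v)^{1/2}$.
\end{proof}

\subsection{Convergence of gradient descent}

The accuracy with which the path is followed is described by
\[
b(s)=S^{-2/3}(1+s/S)^{-\gamma},\qquad b_n=b(n\eta).
\]

\begin{theorem}\label{thm:main}
Let $\rho_0,\rho_1$ be smooth positive probability densities on $\T^d$, and let $\beta\in(0,1/2)$. There are constants $\eta_0,S_0,N_0,C$, depending only on $d,\rho_0,\rho_1,\beta$, with the following property. Assume
\[
N\ge N_0,\qquad m\ge N^2,\qquad S_0\le S\le N^\gamma,\qquad 0<\eta\le\eta_0,\qquad \bar\alpha\in(0,\infty],
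\]
and in the mini-batch case also $\eta\le B/N^2$. Initialize the network \eqref{eq:net} as above and train it by \eqref{eq:schedule}--\eqref{eq:sgd}. Then, with probability at least $1-CN^{-\delta}$, the fields $v_n=v_{\theta_n}$ satisfy the following for all $n\le N^\gamma/\eta$.
\begin{enumerate}[(i)]
\item The iterates stay bounded and follow the global minimizers:
\[
|\theta_n-\theta_0|+\|v_n\|_k\le C,\qquad E_{\lambda_n}(v_n)\le Cb_n,\qquad \|v_n-u_{\lambda_n}\|^2\le C(1+\alpha_n)b_n .
\]
\item The generated density approaches $\rho_0$, and the flow approaches the optimal transport:
\[
\KL[\rho_0\|p_{v_n}]\le Cb_n+\frac{C}{(1+\alpha_n)^2},\qquad
\Err(v_n)\le C(1+\alpha_n)b_n+\frac{C}{(1+\alpha_n)^2}.
\]
\end{enumerate}
\end{theorem}

For a fixed finite cap, part (i) says that training after the warm-up approaches the global minimizer of $J_{\bar\alpha}$. For $\bar\alpha=\infty$ and fixed $S$, both bounds in (ii) tend to zero as $n\eta\to\infty$, because $\beta<\gamma$.

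\begin{proof}[Proof of Theorem \ref{thm:main}]
We condition on $\theta_0$ and on the data, and assume the conclusions of Lemmas \ref{lem:net} and \ref{lem:mc}. The constants $C$ below do not depend on $S,\eta,N$, or on the number $A$ introduced in Step 2. We first fix $\eta_0\le1$ small, then $A$, then $S_0\ge8$, and finally $N_0$.

\emph{Step 1: the schedule.} Put $n_*=\lfloor N^\gamma/\eta\rfloor$ and $\Delta_n=\lambda_{n+1}-\lambda_n\ge0$. The function $b$ is decreasing, and $b(s)\ge S^{1/3}/(S+s)$. Hence $|b'|\le b/(S+s)\le b^2/2$. Moreover, the derivative of $1-(1+s/S)^{-\beta}$ is at most $b^{3/2}$. For $n\le n_*$, it follows that
\begin{equation}\label{eq:b}
\zeta\le b_n\le\tfrac14,\qquad b_{n+1}\ge b_n-\tfrac12\eta b_n^2,\qquad \Delta_n\le\eta b_n^{3/2}.
\end{equation}
Since $2\gamma-1>1/3$, we also have $\sum_{n\ge0}\eta b_n^2\le4S^{-1/3}$. Finally, $\gamma(1-2\delta)\ge3\gamma-2=2\beta$ and $1-\lambda_n\ge(1+n\eta/S)^{-\beta}$. Therefore
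\begin{equation}\label{eq:basin}
(Ab_n)^{1-2\delta}\le(AS^{-2/3})^{1-2\delta}(1-\lambda_n)^2\le c_0(1-\lambda_n)^2
\end{equation}
once $S_0$ is large in terms of $A$.

\emph{Step 2: one step of the iteration.} Set
\[
h_n=\hE_{\lambda_n}(v_n),\qquad g_n=\nabla_\theta\hE_{\lambda_n}(v_\theta)\big|_{\theta=\theta_n},\qquad y_n=\theta_n-\vartheta(\lambda_n).
\]
The empirical loss differs from $\hE_\lambda(v_\theta)$ by a quantity independent of $\theta$. Thus $\theta_{n+1}=\theta_n-\eta(g_n+e_n)$, where the noise $e_n$ is conditionally centered and vanishes in the full-batch case. By Lemmas \ref{lem:flow} and \ref{lem:net}, the single-sample gradients are bounded by $C$ and are $C$-Lipschitz on $\Theta$. So, if $\theta_n\in\Theta$, then $|g_n|+|e_n|\le C$, and the conditional mean of $|e_n|^2$ is at most $C/B$.

Call an index $n$ \emph{good} if
\begin{equation}\label{eq:good}
h_n\le Ab_n\qquad\text{and}\qquad |y_n|^2+\frac\eta4\sum_{j<n}|g_j|^2\le9R^2 .
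\end{equation}
Since $v_{\theta_0}=u_0=0$, we have $h_0=C_1\zeta$ and $y_0=0$. Thus $0$ is good if $A\ge C_1$. Let $\bar n$ be the minimum of $n_*$ and the first index that is not good. It is a stopping time.

Let $n<\bar n$. Then $|\theta_n-\theta_0|\le4R$, and $\theta_{n+1}\in\Theta$ for small $\eta_0$. The Lipschitz bound on the gradient gives
\[
h':=\hE_{\lambda_n}(v_{n+1})\le h_n-\tfrac34\eta|g_n|^2-\eta\,g_n\cdot e_n+C\eta^2|e_n|^2 .
\]
By Lemma \ref{lem:mc}(iii), \eqref{eq:b} and Young's inequality, $h_{n+1}\le(1+\eta b_n)h'+C\eta b_n^2$. Hence
\begin{equation}\label{eq:I}
h_{n+1}\le(1+\eta b_n)h_n-\tfrac34\eta|g_n|^2+C\eta b_n^2+r_n,
\end{equation}
where $r_n=(1+\eta b_n)(-\eta\,g_n\cdot e_n+C\eta^2|e_n|^2)$.

Next, Lemma \ref{lem:net}(ii) and (iii) give $[Dv_{\theta_n}y_n-(v_n-u_{\lambda_n})]_3\le C\zeta$. By \eqref{eq:basin} and \eqref{eq:good}, Lemma \ref{lem:mc}(ii) applies to $v_n$. With Lemma \ref{lem:flow}, we obtain
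\[
g_n\cdot y_n\ge\tfrac18h_n-C\zeta .
\]
We have $|y_{n+1}|\le|y_n-\eta(g_n+e_n)|+R\Delta_n$, where the first term is at most $3R+C\eta$ and $\Delta_n\le\eta$. Squaring gives, for small $\eta_0$,
\begin{equation}\label{eq:II}
|y_{n+1}|^2\le|y_n|^2-\tfrac14\eta h_n+2\eta^2|g_n|^2+7R^2\Delta_n+C\eta\zeta+r_n',
\end{equation}
where $r_n'=-2\eta\,y_n\cdot e_n+2\eta^2|e_n|^2$.

\emph{Step 3: the mini-batch noise.} Define
\[
W_n=\sum_{j<n}(r_j+8b_jr_j'),\qquad W_n'=\sum_{j<n}(r_j+r_j').
\]
Both vanish in the full-batch case. In the mini-batch case, each sum stopped at $\bar n$ is a martingale plus an increasing process. The increasing parts have mean at most $Cn_*\eta^2/B\le CN^{\gamma-2}$, and the martingale part of $W'$ has variance at most $CN^{\gamma-2}$. The martingale part of $W$ has variance at most
\[
\frac{C\eta}{B}\,\mathbb E\sum_{n<\bar n}\eta\big(|g_n|^2+b_n^2\big)\le\frac{C}{N^2},
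\]
because the index $\bar n-1$ is good. By the inequalities of Doob and Markov,
\begin{equation}\label{eq:noise}
\max_{n\le\bar n}|W_n|\le\zeta\qquad\text{and}\qquad\max_{n\le\bar n}|W_n'|\le1
\end{equation}
with probability at least $1-CN^{-\delta}$. We assume \eqref{eq:noise} from now on.

\emph{Step 4: every index is good.} Let $V_n=h_n+8b_n|y_n|^2$. For $n<\bar n$, add $8b_n$ times \eqref{eq:II} to \eqref{eq:I}. The coefficient of $|g_n|^2$ is negative for small $\eta_0$. Using $b_{n+1}\le b_n$, \eqref{eq:b} and then $h_n\ge V_n-72R^2b_n$, we find
\begin{align*}
V_{n+1}&\le V_n-\eta b_nh_n+C\eta b_n^2+W_{n+1}-W_n\\
&\le(1-\eta b_n)V_n+C\eta b_n^2+W_{n+1}-W_n .
\end{align*}
Since $|W_n|\le b_n$, the sequence $U_n=V_n-W_n$ satisfies
\[
U_{n+1}\le(1-\eta b_n)U_n+C_2\eta b_n^2,\qquad U_0\le C_1b_0,
\]
with $C_2$ independent of $A$. Take $A=1+\max\{C_1,2C_2\}$. If $U_n\le(A-1)b_n$, then \eqref{eq:b} gives
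\[
U_{n+1}\le(A-1)\big(b_n-\tfrac12\eta b_n^2\big)\le(A-1)b_{n+1}.
\]
By induction, $h_{\bar n}\le V_{\bar n}\le Ab_{\bar n}$. This is the first condition in \eqref{eq:good}.

For the second, add \eqref{eq:I} and \eqref{eq:II} and sum over $n<\bar n$. Since $h_n\ge0$, $b_n\le1/4$ and $\sum_n\Delta_n\le1$, we get
\[
|y_{\bar n}|^2+\frac\eta4\sum_{n<\bar n}|g_n|^2\le C_1\zeta+7R^2+CS^{-1/3}+CN^\gamma\zeta+1 .
\]
Here $N^\gamma\zeta\le N^{-2\delta}$ and $R\ge1$. The right side is thus at most $9R^2$ for large $S_0$ and $N_0$. So $\bar n$ is good. Hence $\bar n=n_*$, and every $n\le n_*$ is good.

\emph{Step 5: conclusion.} Part (i) follows from \eqref{eq:good}, Lemma \ref{lem:net}(i), Lemma \ref{lem:mc}(i) and \eqref{eq:coercive}. By Proposition \ref{prop:path},
\[
\|u_\lambda-v^*\|+\|\nu_\lambda-\rho_1\|_{L^2}\le C(1-\lambda)=\frac{C}{1+\alpha}.
\]
Together with Lemma \ref{lem:flow}, this gives the bound on $\Err(v_n)$. It also gives
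\[
\KL[\rho_0\|p_{v_n}]=\KL[\mu_{v_n}\|\rho_1]\le C\|\mu_{v_n}-\nu_{\lambda_n}\|_{L^2}^2+C(1-\lambda_n)^2 .
\]
If $\lambda_n\ge1/2$, the first term is at most $Cb_n$ by \eqref{eq:coercive}. Otherwise it is at most $C\le4C(1-\lambda_n)^2$. This proves (ii).
\end{proof}

\subsection{Rates for the trained velocity field}

The thresholds $S_0$ and $\eta_0$ need not be known. In this subsection we take $S=\log N$ and $m\ge N^2$. We use either full batches with $\eta=1/\log N$, or mini-batches of size $B\le N$ with $\eta=B/N^2$. These choices satisfy the assumptions of Theorem \ref{thm:main} for large $N$. Let $\hat v^{\bar\alpha}$ be the field obtained after $\lfloor N^\gamma/\eta\rfloor$ steps with cap $\bar\alpha$. In the full-batch case, this is at most $N\log N$ steps.

\begin{corollary}\label{cor:rates}
Let $\varepsilon\in(0,1/2)$. There is $\beta<1/2$, depending only on $\varepsilon$, such that for all smooth positive $\rho_0,\rho_1$ on $\T^d$ the following holds with probability tending to one as $N\to\infty$.
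\begin{enumerate}[(i)]
\item For $v=\hat v^{\infty}$, we have $\KL[\rho_0\|p_v]\le N^{-1+\varepsilon}$ and $\Err(v)\le N^{-1/2+\varepsilon}$.
\item For $v=\hat v^{\bar\alpha}$ with $\bar\alpha=N^{1/3}$, we have $\KL[\rho_0\|p_v]+\Err(v)\le N^{-2/3+\varepsilon}$.
\item Let $r=\lceil1/\varepsilon\rceil$, $\bar\alpha_i=N^{\varepsilon/2}/i$ and $v=\sum_{i=1}^r(-1)^{i-1}\binom ri\hat v^{\bar\alpha_i}$. Then
\[
\KL[\rho_0\|p_v]+\Err(v)\le N^{-1+\varepsilon}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
At the last step, $b_n\le CN^{-\gamma^2}\log N$. Without a cap, $1+\alpha_n$ is then comparable to $(N^\gamma/\log N)^\beta$. As $\beta\uparrow1/2$, we have $\gamma\to1$, $\beta\gamma\to1/2$ and $\delta\le(1-\gamma)/4\to0$. For $\beta$ close to $1/2$, the finite caps in the statement are therefore reached. Parts (i) and (ii) now follow from Theorem \ref{thm:main}(ii).

For (iii), we let the constants depend on $\varepsilon$. The map $U(e)=u_{1/(1+e)}$ is smooth on $[0,\infty)$ by Proposition \ref{prop:path}(ii), and $U(0)=v^*$. Its $r$-th forward difference at $0$ with step $e=N^{-\varepsilon/2}$ is $O(e^r)$, that is,
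\[
\Big\|\sum_{i=1}^r(-1)^{i-1}\binom riU(ie)-v^*\Big\|^2\le Ce^{2r}\le\frac CN .
\]
Theorem \ref{thm:main}(i) gives $\|\hat v^{\bar\alpha_i}-U(ie)\|^2\le CN^{\varepsilon/2-\gamma^2}\log N$ for each $i$, and $\|v\|_k\le C$. So the same bound holds for $\|v-v^*\|^2$. By Lemma \ref{lem:flow} and \eqref{eq:interp},
\[
\Err(v)\le C\|v-v^*\|^2,\qquad \KL[\mu_v\|\rho_1]\le C[v-v^*]_3^2\le C\|v-v^*\|^{2-2\delta}.
\]
It remains to choose $\beta$ so that $(\gamma^2-\varepsilon/2)\big(1-\frac{1-\gamma}4\big)>1-\varepsilon$.
\end{proof}

The rate in (iii) is the parametric rate $1/N$, up to the factor $N^\varepsilon$. We end with two variants that bear on issues raised in \cite{jingli}: the no-flux condition, here on a box, and singular data, here with added noise and without a rate.

\begin{corollary}\label{cor:variants}
\leavevmode
\begin{enumerate}[(i)]
\item Let $\rho_0,\rho_1$ be densities on $\Omega=(0,1/2)^d$ whose even periodic extensions are smooth and positive. Replace $v_\theta(x,t)$ by $2^{-d}\sum_PPv_\theta(Px,t)$, where $P$ runs over the diagonal matrices with entries $\pm1$. This field has zero normal component on the faces of $\Omega$. Theorem \ref{thm:main} and Corollary \ref{cor:rates} hold for training on samples in $\Omega$, with errors measured for the normalized extensions.
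\item Let $\rho_0$ be any probability measure on $\T^d$, let $\rho_1$ be smooth and positive, and fix $\beta\in(0,1/2)$. There is a sequence $\sigma_N\to0$, which may depend on these data, with the following property. If independent $\mathcal N(0,\sigma_N^2I)$ noise is added to the samples before training, then the generator $z_{\hat v^\infty}(\cdot,1)^{-1}$ converges in $L^2(\rho_1)$, in probability, to the optimal map from $\rho_1$ to $\rho_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The averaged field commutes with every $P$, so its $l$-th component vanishes where $x_l\in\{0,1/2\}$. By uniqueness in \eqref{eq:MA}, the fields $u_\lambda$ of the extensions commute with every $P$ as well. The averaging is linear, fixes $u_\lambda$ and does not increase our norms, so Lemma \ref{lem:net} remains valid. Finally, $F_{\lambda,v}(Px)=F_{\lambda,v}(x)$ for averaged fields. Applying independent uniformly chosen reflections to the samples thus leaves the iteration unchanged and turns them into i.i.d.\ samples of the extension.

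(ii) With noise level $1/l$, the samples have a smooth positive density $\rho_0^l$. By Theorem \ref{thm:main}, there are $N_1<N_2<\cdots$ such that, for $N\ge N_l$, the generator is within $1/l$ of the optimal map from $\rho_1$ to $\rho_0^l$ with probability at least $1-1/l$. Since $\rho_0^l\to\rho_0$ weakly, these maps converge in $\rho_1$-measure to the unique optimal map from $\rho_1$ to $\rho_0$ \cite[Corollary 5.23]{villani}. They converge in $L^2(\rho_1)$ because $\T^d$ is bounded. Take $\sigma_N=1/l$ for $N_l\le N<N_{l+1}$.
\end{proof}

\section{Conclusion and discussion}\label{sec:dis}

We have shown that, for smooth positive densities on the torus, gradient descent on a wide OT-Flow network approaches the optimal transport when $\alpha$ is increased slowly from zero and training is stopped early. The proof rests on two facts. The minimizers form a path of finite length that starts at the initialization, which keeps the weights bounded. The loss is star-convex about this path up to a quartic error, which keeps the iterates near it. The choice of $\alpha$ is known to be delicate in practice \cite{vidal}, and the result gives a reason to treat it as a schedule.

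The analysis has clear limits. We do not show that the warm-up is necessary, and training with a large constant $\alpha$ from the first step remains open. The constants are not explicit and may be very large in high dimension. The network is wide enough to be almost linear in its weights, so the theorem says nothing about feature learning. Numerical ODE solvers and adaptive optimizers are not covered. Neither is a Gaussian reference on all of $\R^d$, where the loss does not control the velocity uniformly in the tails.

\appendix

\section{Dependence of the flow on the velocity}\label{app:flow}

We prove Lemma \ref{lem:flow}. Let $[w]_{j+3}=[w']_{j+3}=1$, and consider the field $v+rw+r'w'$ for $|r|,|r'|\le1$. It is continuous in $t$ and of class $C^{j+3}$ in $(x,r,r')$. Its derivatives up to this order are bounded by a function of $t$ whose $L^2(0,1)$ norm is at most $C$. By the variational equations and Gronwall's inequality, the flow and its inverse are $C^{j+3}$ in $(x,r,r')$, with derivatives bounded by $C$.

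Their Jacobian determinants are therefore bounded in $C^{j+2}$, and they are bounded below by \eqref{eq:ode}. This gives $\rho_v\ge c$, and bounds $\rho_v$ and $\log p_v$ in $C^{j+2}$ as functions of $(x,r,r')$. The kinetic term in \eqref{eq:F} obeys the same bound, because it is quadratic in the field and the dominating function is square integrable.

Taking $\partial_r$ and $\partial_r\partial_{r'}$ at the origin and rescaling, we see that the first and second directional derivatives of $\Gamma$ are bounded in $C^j$ by $C[w]_{j+3}$ and $C[w]_{j+3}[w']_{j+3}$. The first is linear in $w$, by the variational equation. Integrating the second along the segment from $v$ to $v'$ gives the Lipschitz estimate, and hence Fr\'echet differentiability.

Finally, lift the flows to $\R^d$. Since $v^*$ is Lipschitz, Gronwall's inequality gives
\[
|z_v(x,1)-z_{v^*}(x,1)|\le C\int_0^1|v-v^*|(z_v(x,t),t)\,dt .
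\]
Square, integrate against $\rho_0$ and use the bounds on the Jacobians. The same argument applies to the backward flows, and so $\Err(v)\le C\|v-v^*\|^2$. \qed

\section{Properties of the two-layer network}\label{app:net}

We prove Lemma \ref{lem:net}. By increasing the constant in the probability bound, we may assume that $N$ is large. Write $\sigma=\tanh$.

\emph{An integral representation.} Let $f\in C^{2q}(\R^{2d+1};\R^d)$ be supported in a fixed ball, and write $f(y)=\int\hat f(\xi)e^{i\xi\cdot y}d\xi$. The derivatives of $\hat f$ of order at most $q$ are bounded by $C\|f\|_{C^{2q}}\langle\xi\rangle^{-2q}$. The function $\varrho(r)=\int\sigma'(s)e^{-irs}ds$ equals $\pi r/\sinh(\pi r/2)$ and is positive. So we can choose $\chi\in C_c^\infty((1,2))$ with $\int\chi(r)\varrho(r)r^{-2d-1}dr=1$. For $\omega=(\omega',s)\in\R^{2d+1}\times\R$, put
\[
K(\omega)=\int\chi(r)\hat f(r\omega')e^{-irs}\,dr .
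\]
Integrating by parts in $r$ up to $q$ times gives
\[
|K|+|\partial_sK|\le C\|f\|_{C^{2q}}\langle\omega'\rangle^{-q}\langle s\rangle^{-q}\le C\|f\|_{C^{2q}}\,\pi(\omega).
\]
By Fubini's theorem,
\[
\int K(\omega)\,\sigma'(\omega'\cdot y+s)\,d\omega=\int\chi(r)\varrho(r)\int\hat f(r\omega')e^{ir\omega'\cdot y}\,d\omega'\,dr=f(y).
\]
An integration by parts in $s$ shows that $f(y)=\int Q(\omega)\sigma(\omega'\cdot y+s)\,d\omega$, where $Q=-\operatorname{Re}\partial_sK$ depends linearly on $f$.

The first $2d+1$ components of $\iota$ embed $\T^d\times[0,1]$ smoothly in $\R^{2d+1}$. Extend $u_\lambda$ from the image by a fixed bounded linear extension operator for $C^{2q}$, with a fixed compact support. Proposition \ref{prop:path} then gives a constant $R\ge1$ and functions $Q_\lambda$, continuously differentiable in $\lambda\in(0,1]$, such that
\[
u_\lambda=\int Q_\lambda(\omega)\,\sigma(\omega\cdot\iota)\,d\omega,\qquad Q_0=0,\qquad |Q_\lambda(\omega)-Q_{\lambda'}(\omega)|\le R|\lambda-\lambda'|\,\pi(\omega).
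\]

\emph{Proof of (iii).} Let $\omega_i^0$ be the initial inner weights. Define $\vartheta(\lambda)$ by
\[
a_i=\frac{Q_\lambda(\omega_i^0)}{\sqrt m\,\pi(\omega_i^0)},\qquad \omega_i=\omega_i^0 .
\]
This curve is $R$-Lipschitz and starts at $\theta_0$. The error $Z_\lambda=v_{\vartheta(\lambda)}-u_\lambda$ vanishes at $\lambda=0$. Its derivative $\partial_\lambda Z_\lambda$ is an average of $m$ centered i.i.d.\ elements of the Hilbert space $\mathcal H=L^2([0,1];H^{d+3})$. Their second moments are at most $CR^2\,\mathbb E\langle\omega_1^0\rangle^{2d+6}\le C$. Hence
\[
\mathbb E\sup_\lambda[Z_\lambda]_3\le C\int_0^1\mathbb E\|\partial_\lambda Z_\lambda\|_{\mathcal H}\,d\lambda\le\frac{C}{\sqrt m}\le\frac CN .
\]
By Markov's inequality, (iii) fails with probability at most $CN^{-2\delta}$.

\emph{Proof of (i) and (ii).} The choice of $q$ gives $\mathbb E\langle\omega_1^0\rangle^{4k}<\infty$. By Chebyshev's inequality, $m^{-1}\sum_i\langle\omega_i^0\rangle^{2k}\le C$ with probability at least $1-C/m$. On $\Theta$, we have $\sum_i|a_i|^2\le25R^2$ and $\langle\omega_i\rangle\le C\langle\omega_i^0\rangle$. All derivatives of $\sigma$ are bounded. Writing $y=(y_i)_{i\le m}$ neuron by neuron, we obtain
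\begin{gather*}
\|v_\theta\|_k\le\frac C{\sqrt m}\sum_i|a_i|\langle\omega_i^0\rangle^k,\qquad
\|Dv_\theta\,y\|_3\le\frac C{\sqrt m}\sum_i|y_i|\langle\omega_i^0\rangle^3,\\
\|D^2v_\theta(y,y')\|_3\le\frac C{\sqrt m}\sum_i|y_i||y_i'|\langle\omega_i^0\rangle^3 .
\end{gather*}
The Cauchy--Schwarz inequality gives (i). Since $\max_i\langle\omega_i^0\rangle^3\le Cm^{3/(2k)}$ and $m\ge N^2$, the last expression is at most $CN^{\delta-1}|y||y'|$. This is at most $\zeta|y||y'|$ for large $N$, which gives (ii). \qed

\end{document}
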